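# Sharp Limits of Fixed Basis Rotation beyond Kronecker Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis rotation (Jung, Shin and Lee, 2026) protects asynchronous pipeline training from stale gradients by running Adam in rotated coordinates $U^\top WV$. Its guarantee assumes a block-diagonal Hessian in which each block is a single Kronecker product. We determine how far this guarantee can be extended, for fixed rotations, a fixed positive semidefinite Hessian $H$, and exact moments.

Suppose the Hessian of an $n\times n$ weight matrix is a sum of $r$ Kronecker products, with $3\le r\le n^2$. The best two-sided rotation then leaves a $(1,1)$-norm of $\Theta(n\sqrt r)\operatorname{tr}H$ in the worst case, compared with $\operatorname{tr}H$ for $r=1$. However, the delay penalty of noiseless Adam without momentum is controlled by the smaller $\infty\to1$ norm. In this norm, the eigenbases used by basis rotation and SOAP still leave $\Theta(n\sqrt r)\operatorname{tr}H$ in the worst case. We give a closed-form rotation that leaves at most $(2r-1)\operatorname{tr}H$, and prove that this is worst-case optimal up to a constant. For $K$ coupled weight matrices that are rotated separately, the optimal worst-case value is $\Theta(Kr)\operatorname{tr}H$.

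## 1 Introduction

An asynchronous pipeline keeps every device busy, but applies each gradient several updates after computing it. Jung et al. (2026) trace Adam's sensitivity to this delay to the choice of coordinates. In their convergence bound (their Theorem 2.3), the delay $\tau$ multiplies a smoothness constant. For a quadratic loss this constant is the $(1,1)$-norm of the Hessian, the sum of the absolute values of its entries.

Their remedy rotates each weight matrix into the eigenbases of the *marginals* $\mathbb E[GG^\top]$ and $\mathbb E[G^\top G]$ of its gradient $G$. Their alignment theorem (their Theorem 3.1) shows that this minimizes the $(1,1)$-norm, provided that the Hessian equals the empirical Fisher and is exactly one Kronecker product.

That hypothesis is fragile. If each of $r$ data sources satisfies it, the Hessian of their mixture is a sum of $r$ products. Different layers are also coupled. We therefore ask how much alignment remains possible, and whether the marginals find it.

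The table gives the answer for one $n\times n$ matrix. Each entry is the worst case over trace-one positive semidefinite Hessians that are sums of $r$ Kronecker products, with $3\le r\le n^2$. For $r=1$, every entry equals $1$.

| Fixed rotation | $(1,1)$-norm | $\infty\to1$ norm |
|---|---|---|
| Eigenbases of the marginals | $\Theta(n\sqrt r)$ | $\Theta(n\sqrt r)$ |
| Best two-sided rotation | $\Theta(n\sqrt r)$ | $\Theta(r)$ |
| Envelope rotation (Algorithm 1) | $\Theta(n\sqrt r)$ | $\Theta(r)$ |

The contributions are the following.

- **A lower bound for every two-sided rotation.** From $r=3$ onward, no estimator can make the $(1,1)$-norm guarantee dimension-free. The bound is tight in both $n$ and $r$ (Section 2.2).
- **The exact cost of using marginals.** Every rule based only on the marginals loses a worst-case factor of order $n/\sqrt r$ in the $\infty\to1$ norm. Their eigenbases can even increase the $(1,1)$-norm by a factor of order $n^{3/2}$, and never by more (Section 2.3).
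- **An optimal rotation.** One singular value decomposition gives a rotation with $\infty\to1$ norm at most $(2r-1)\operatorname{tr}H$. It coincides with the marginal eigenbases when $r=1$ (Section 3.1).
- **Coupled stages.** Dropping block-diagonality across $K$ matrices costs exactly a further factor $\Theta(K)$ in the worst-case $\infty\to1$ norm (Section 3.2).

## 2 Understanding the Limits of Rotation

Let $n\ge2$, and let $H\ne0$ be positive semidefinite (PSD), with rows and columns indexed by pairs $(i,j)\in[n]^2$. Write $H_{(i,j),(i',j')}=\mathbb E[G_{ij}G_{i'j'}]$ for a random matrix $G$. Such a $G$ always exists. Under the Hessian–Fisher identification of Jung et al., it is the stochastic gradient.

We use the convention $(A\otimes B)_{(i,j),(i',j')}=A_{ii'}B_{jj'}$ and the Frobenius inner product. Define
$$
\Phi(Y)=\mathbb E[GYG^\top],\qquad L=\mathbb E[GG^\top],\qquad R=\mathbb E[G^\top G].
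$$
The *Kronecker rank* of $H$ is the least $r$ such that $H=\sum_{k=1}^rA_k\otimes B_k$ for some real matrices $A_k,B_k$. It equals the rank of $\Phi$, since $\Phi(Y)=\sum_k\langle B_k,Y\rangle A_k$.

A *bilateral* (two-sided) rotation is a pair of orthogonal matrices $U,V$. It changes the Hessian to
$$
H_{U,V}=(U\otimes V)^\top H(U\otimes V).
$$

### 2.1 Measuring Misalignment: The Delay Constant

For a PSD $d\times d$ matrix $M$, define
$$
\kappa(M)=\max_{s\in\{\pm1\}^d}s^\top Ms=\|M\|_{\infty\to1}.
$$
Appendix A verifies that
$$
\operatorname{tr}M\le\kappa(M)\le\|M\|_{1,1}\le\sqrt{d\,\kappa(M)\operatorname{tr}M}.\tag{1}
$$
Both norms equal the trace when $M$ is diagonal.

To see why $\kappa$ matters, consider noiseless Adam with delay $\tau$ in fixed coordinates $z$:
$$
g_t=\nabla f(z_{t-1-\tau}),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,
$$
$$
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad z_t=z_{t-1}-\eta\,m_t/\sqrt{v_t}.
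$$
Here $\beta_1,\beta_2\in[0,1)$, $m_0=v_0=0$, and $z_t=z_0$ for $t<0$. There is no damping, and division by zero gives zero. The case $\beta_1=\beta_2=0$ is sign descent. We measure the gradient in the optimizer's own coordinates, through
$$
\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\nabla f(z_t)\|_1.
$$

**Proposition 2.1.** *Let $M$ be PSD.*

*(a) Let $f$ be $C^2$ and bounded below, with $-M\preceq\nabla^2f\preceq M$. If $\beta_1=0$, then $\mathcal E\le3(\tau+\frac12)\eta\,\kappa(M)$. For sign descent, the factor $3$ can be omitted.*

*(b) Let $f(z)=\frac12z^\top Mz$. There is a sign vector $s$ such that, for all $\beta_1,\beta_2,\eta,\tau$, the run from $z_0=\omega_0s$ satisfies*
$$
f(z_t)=\tfrac12\kappa(M)\,\omega_t^2,\qquad\|\nabla f(z_t)\|_1=\kappa(M)\,|\omega_t|,
$$
*where $\omega_t$ is the run of the same method on the scalar loss $\omega^2/2$. For sign descent with $\omega_0=\eta/2$, this gives $\mathcal E\ge\frac12(\tau+\frac12)\eta\,\kappa(M)$.*

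The proof is in Appendix A. For sign descent on quadratics, $\kappa$ thus determines the worst-case value of $\mathcal E$ within a factor of two. We call it the *delay constant*.

### 2.2 A Barrier for Every Bilateral Rotation

The main lower bound allows the rotation to depend on all of $H$.

**Theorem 2.2.** *There is a universal $c>0$ with the following property. For all $n$ and $3\le r\le n^2$, some nonzero PSD $H$ of Kronecker rank at most $r$ satisfies*
$$
\|H_{U,V}\|_{1,1}\ge c\,n\sqrt r\operatorname{tr}H
\qquad\text{and}\qquad
\kappa(H_{U,V})\ge c^2r\operatorname{tr}H
$$
*for all orthogonal $U,V$. For $r=3$, the Kronecker factors can all be taken PSD.*

The proof is in Appendix B.

The case $r=3$ has a simple explanation. One rotation can align only one direction in a generic three-dimensional space of symmetric matrices. The left and right rotations each handle one direction, and the third stays dense on both sides.

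For large $r$, we use $G=\sum_{l\le k}P_l\,\Xi\,Q_l^\top$ with $k\approx\sqrt r$. The noise matrix $\Xi$ is chosen just large enough that the factors $P_l,Q_l$ have more freedom than the two rotations.

### 2.3 A Larger Barrier for Marginal Estimation

We now restrict attention to the statistics that basis rotation uses.

**Theorem 2.3.** *Normalize all Hessians to trace one, and let $2\le r\le n^2$.*

*(a) Let $H$ have Kronecker rank at most $r$, and let $U,V$ be eigenbases of $L,R$. For all orthogonal $U',V'$,*
$$
\|H_{U,V}\|_{1,1}\le\min\Big\{n\sqrt r,\ \ n^{3/2}\|H_{U',V'}\|_{1,1}^{1/2}\Big\}.
$$

*(b) Fix trace-one matrices $L,R\succeq I/(2n)$ and any distribution of orthogonal pairs $(U,V)$. Some PSD $H$ of Kronecker rank at most $r$ has marginals $L,R$ and satisfies $\mathbb E\,\kappa(H_{U,V})\ge n\sqrt r/10$.*

*(c) Some PSD $H$ with $\|H\|_{1,1}\le2$ has marginals with simple spectra whose eigenbases give $\kappa(H_{U,V})\ge n^{3/2}/10$.*

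The proof is in Appendix C.

Part (a) and Theorem 2.2 show that, for $r\ge3$, the marginal eigenbases are worst-case optimal for the $(1,1)$-norm up to a constant. Part (b) shows that their delay constant can be just as large, already at $r=2$. It applies to every rule that sees only $(L,R)$, including randomized rules, and it needs no repeated eigenvalues. Part (c) shows that rotating can be much worse than not rotating.

## 3 Attaining the Limit

For the delay constant, the two barriers are $r$ and $n\sqrt r$. We now attain the smaller one.

### 3.1 Envelope Rotation

If $H\preceq A\otimes B$ with $A,B$ PSD, then the eigenbases of $A$ and $B$ give $\kappa(H_{U,V})\le\operatorname{tr}A\operatorname{tr}B$. So it suffices to find a Kronecker product of small trace that lies above $H$. Below, inverse powers are pseudo-inverses.

> **Algorithm 1: Envelope Rotation**
>
> 1. Rescale so that $\operatorname{tr}H=1$.
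> 2. Form the linear map $\Psi(Y)=\Phi(R^{-1/2}Y)\,L^{-1/2}$.
> 3. Take its singular value decomposition $\Psi(Y)=\sum_k\sigma_k\langle Y_k,Y\rangle X_k$, and set $\nu=\sum_k\sigma_k$.
> 4. Set $A=L+\frac1\nu\sum_k\sigma_kX_kX_k^\top$ and $B=R+\frac1\nu\sum_k\sigma_kY_k^\top Y_k$.
> 5. Return eigenbases $U$ of $A$ and $V$ of $B$.

**Theorem 3.1.** *Let $H\ne0$ be PSD of Kronecker rank $r$. Then $1\le\nu\le r$, and Algorithm 1 gives*
$$
\kappa(H_{U,V})\le(2\nu-1)\operatorname{tr}H,\qquad
\|H_{U,V}\|_{1,1}\le n\sqrt{2\nu-1}\,\operatorname{tr}H.
$$
*If $r=1$, then $A=2L$, $B=2R$, and $H_{U,V}$ is diagonal.*

The proof is in Appendix D.

No eigengap or conditioning assumption is needed. The number $\nu$ acts as an effective Kronecker rank, so the bound is also useful when $H$ has many weak Kronecker terms.

**Remark.** Algorithm 1 does not need the $n^2\times n^2$ matrix $H$. The images of $r$ independent Gaussian matrices span the range of $\Psi$ almost surely. Applying the adjoint to a basis of that range then determines $\Psi$, as in Halko et al. (2011). Beyond $L$ and $R$, it therefore suffices to know $2r$ exact moments of the forms $\mathbb E[GYG^\top]$ and $\mathbb E[G^\top XG]$.

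### 3.2 Extension to Coupled Stages

Consider $K$ weight matrices of size $n\times n$, each with its own bilateral rotation. Write $\widetilde H$ for the rotated joint Hessian.

**Theorem 3.2.** *Let $1\le r\le n^2$. Suppose the joint Hessian $H$ is PSD and each of its $K$ diagonal blocks has Kronecker rank at most $r$. Applying Algorithm 1 to each nonzero diagonal block gives*
$$
\kappa(\widetilde H)\le K(2r-1)\operatorname{tr}H.
$$
*Conversely, some such $H\ne0$ satisfies $\kappa(\widetilde H)\ge c'Kr\operatorname{tr}H$ for every choice of the $K$ bilateral rotations, where $c'>0$ is universal.*

The proof is in Appendix E.

Combine this with Proposition 2.1, for sign descent on quadratics with a common delay $\tau$. Under the best fixed rotation of each matrix, the worst-case value of $\mathcal E$ is
$$
\Theta\big((\tau+1)\,\eta\,K\,r\,\operatorname{tr}H\big).
$$
Each of the two structural assumptions of Jung et al. thus removes one factor: block-diagonality removes $K$, and Kronecker factorization removes $r$.

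## 4 A Worked Example

We report no experiments, but the following example can be solved exactly. Let $n\ge3$, let $a,b$ be unit vectors, and put
$$
H=\frac{I\otimes I}{n^2}+\frac1{2n-1}\Big(aa^\top-\frac In\Big)\otimes\Big(bb^\top-\frac In\Big).
$$
This Hessian has trace one and Kronecker rank two. It has one outlying eigenvalue $1/(2n-1)$, with eigenvector $a\otimes b$. Its other eigenvalues are $1/(n(2n-1))$ and $2/(n(2n-1))$.

**Standard Kronecker fits miss the outlier.** The marginals are $L=R=I/n$. Hence multiples of the identity also solve the Kullback–Leibler equations $A\propto\Phi(B^{-1})$ and $B\propto\Phi^*(A^{-1})$ of Lin et al. (2025). The nonzero singular values of $\Phi$ are $1/n$ and $(n-1)/(n(2n-1))$, so the Frobenius-nearest Kronecker product is $I\otimes I/n^2$.

None of these fits depends on $a$ or $b$. Given any basis chosen from them, take $a,b$ with entries $\pm n^{-1/2}$ in that basis. Then $\kappa=n^2/(2n-1)>n/2$.

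**Envelope rotation finds it.** Here $\Psi=n\Phi$, so $A$ is a positive combination of $I$ and $(aa^\top-I/n)^2$. Thus $a$ spans an eigenspace of $A$, and likewise $b$ spans one of $B$. The rotated Hessian is diagonal, and $\kappa=1$.

**The gap appears in the loss.** Fix $\beta_1,\beta_2,\eta,\tau$, and let $F=\sup_{\omega_0}\limsup_t\omega_t^2/2$ be the worst limiting loss of the scalar method. After envelope rotation the coordinates decouple, so the worst limiting loss is exactly $F$. In the other basis it is at least $nF/2$, by Proposition 2.1(b). For sign descent, Appendix A shows that $F=\Theta((\tau+1)^2\eta^2)$.

## 5 Related Works

**Delay and Adam's geometry.** Staleness in pipelines was studied by Narayanan et al. (2019) and Yang et al. (2021). Recent convergence analyses include Ilin and Richtárik (2026) and Zmushko et al. (2026). Xie et al. (2025) introduced the $(1,1)$-norm as a proxy for Adam's smoothness constant, and noted that sign descent depends on a smaller norm. Proposition 2.1(a) adapts their estimates and the delay decomposition of Jung et al.

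**Kronecker approximation.** Diagonal adaptation in a Kronecker eigenbasis comes from EKFAC (George et al., 2018) and SOAP (Vyas et al., 2025). Shampoo (Gupta et al., 2018) uses a Kronecker upper bound whose factor depends on the matrix rank of the gradients. Other fits minimize Frobenius error (Van Loan and Pitsianis, 1993) or a divergence (Lin et al., 2025; Liu et al., 2026). We know of no earlier matching bounds on the misalignment of the best bilateral basis in terms of Kronecker rank.

**Quantum information.** A trace-one $H$ is a bipartite density matrix, and several of our tools come from that setting.

The closest lower bound is due to Piani et al. (2011), who introduced the minimum off-diagonal $\ell_1$ mass over product bases. Their entropic Theorem 3 implies the complex analogue of the endpoint $r=n^2$ of Theorem 2.2, up to polylogarithmic factors. We follow their strategy of concentration followed by a net argument. The rank constraint and the absence of logarithmic losses require different constructions.

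The whitened decomposition in Lemma C.1 is that of Beigi (2013). The marginal eigenbasis appears in Luo (2008). Arad et al. (2023) dominate $MM^\dagger$ by a product operator when the *factor* $M$ has small Kronecker rank, whereas Theorem 3.1 needs only the rank of $H$. Our inequality (6) holds over $\mathbb C$ with the same proof. It therefore also bounds the mutual information by $\log(2r-1)$, a type of bound that Stucchi et al. (2026) describe as not known.

## 6 Conclusion

The $(1,1)$-norm guarantee of basis rotation has no dimension-free extension to three or more Kronecker terms. The delay constant does have one: its optimal worst-case value is $\Theta(Kr)\operatorname{tr}H$. Envelope rotation attains this value, while rules based on the marginals cannot when $r\ll n^2$.

These results concern fixed rotations and exact moments. They do not cover finite-sample estimation or bases that move during training. We also leave open the optimal $(1,1)$-norm at $r=2$, where we prove only the upper bound $O(n)\operatorname{tr}H$.

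## Appendix A. Proof of Proposition 2.1

We first verify (1). Averaging over signs gives the first inequality, and the second is immediate. Write $M_{ab}=\langle h_a,h_b\rangle$. Then
$$
\sqrt{\kappa(M)}=\max_s\Big\|\sum_as_ah_a\Big\|=\max_{\|\xi\|=1}\sum_a|\langle\xi,h_a\rangle|.\tag{2}
$$
Hence $\|M\|_{1,1}\le\sqrt{\kappa(M)}\sum_a\|h_a\|\le\sqrt{d\,\kappa(M)\operatorname{tr}M}$.

We also use the $\pi/2$ theorem, in its semidefinite dual form.

**Lemma A.1** (Nesterov, 1998). *For every PSD $M$, some diagonal $D\succeq M$ has $\operatorname{tr}D\le\frac\pi2\kappa(M)$.*

**Proof of (a).** Put $u_t=g_t/\sqrt{v_t}$, with $u_t=0$ for $t\le0$. Take any $D\succeq M$ and write $\|x\|_D^2=x^\top Dx$. If $-D\preceq N\preceq D$, polarization gives $|x^\top Ny|\le\frac12(\|x\|_D^2+\|y\|_D^2)$.

We have $\nabla f(z_{t-1})-g_t=-\eta N_t\sum_{l=1}^\tau u_{t-l}$, where $N_t$ is an average of Hessians. Taylor's theorem therefore gives
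$$
f(z_t)-f(z_{t-1})\le-\eta\langle g_t,u_t\rangle+\frac{\eta^2}2\sum_{l=1}^\tau\big(\|u_{t-l}\|_D^2+\|u_t\|_D^2\big)+\frac{\eta^2}2\|u_t\|_D^2 .
$$
Summing over $t$ yields
$$
\sum_{t\le T}\langle g_t,u_t\rangle\le\frac{f(z_0)-\inf f}\eta+\Big(\tau+\frac12\Big)\eta\sum_{t\le T}\|u_t\|_D^2.\tag{3}
$$
For sign descent, take $D=M$. Then $\langle g_t,u_t\rangle=\|g_t\|_1$ and $\|u_t\|_M^2\le\kappa(M)$, which proves the claim.

For $\beta_2>0$, take $D$ from Lemma A.1 and consider one coordinate. Since $|u_t|\le(1-\beta_2)^{-1/2}$ in every coordinate, we have $v_t=O(t^2)$. Once $v_{t-1}>0$,
$$
u_t^2=1+\frac{\beta_2}{1-\beta_2}\Big(1-\frac{v_{t-1}}{v_t}\Big)\le1+\frac{\beta_2}{1-\beta_2}\ln\frac{v_t}{v_{t-1}}.
$$
Thus $\sum_{t\le T}u_t^2\le T+O(\log T)$.

Next, $v_t\ge\beta_2v_{t-1}$ implies $\sqrt{v_t}\le\sqrt{\beta_2v_{t-1}}+(1-\beta_2)g_tu_t$. Summing gives $\sum\sqrt{v_t}\le2\sum g_tu_t$. By Cauchy–Schwarz, $\sum|g_t|\le\sqrt2\sum g_tu_t$.

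Substituting these bounds into (3) gives $\mathcal E\le\sqrt2(\tau+\frac12)\eta\operatorname{tr}D$, and $\pi/\sqrt2<3$. ∎

**Proof of (b).** A coordinate with $M_{aa}=0$ has a zero row and can be deleted. Let $s$ maximize $s^\top Ms$. Flipping $s_a$ cannot increase this value, so $s_a(Ms)_a\ge M_{aa}>0$. Hence $\operatorname{sign}(Ms)=s$ and $\|Ms\|_1=\kappa(M)$.

On the line $\mathbb Rs$, gradient coordinate $a$ is $(Ms)_a$ times the scalar gradient. The factor $|(Ms)_a|$ cancels in $m_t/\sqrt{v_t}$. By induction, $z_t=\omega_ts$, which gives both identities.

For sign descent from $\omega_0=\eta/2$, the sequence $|\omega_t|/\eta$, $t\ge1$, repeats the block
$$
\tfrac12,\ \tfrac32,\ \dots,\ \tau+\tfrac12,\ \dots,\ \tfrac32,\ \tfrac12 .
$$
Its mean is $\frac{(\tau+1)^2+\tau^2}{2(2\tau+1)}\ge\frac12(\tau+\frac12)$. ∎

This orbit also gives $F\ge\frac12(\tau+\frac12)^2\eta^2$ in Section 4. Conversely, suppose $|\omega_t|>(\tau+1)\eta$. Then $\omega_{t-1-\tau}$ has the same sign as $\omega_t$, so $|\omega_{t-1}|=|\omega_t|+\eta$. Iterating gives $|\omega_0|>t\eta$, which fails for large $t$. Hence $F\le\frac12(\tau+1)^2\eta^2$.

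## Appendix B. Proof of Theorem 2.2

By (1), the bound on $\kappa$ follows from the bound on the $(1,1)$-norm. We write $\operatorname{avg}$ for a uniform average and $\|\cdot\|$ for the Euclidean or operator norm. We use three standard facts; see Davidson and Szarek (2001) for the first two.

- **(F1)** An $\ell$-Lipschitz function of a standard Gaussian vector falls $t$ below its mean with probability at most $e^{-t^2/(2\ell^2)}$.
- **(F2)** A standard Gaussian matrix with larger dimension $N$ has norm at most $3\sqrt N$ with probability at least $1-e^{-N/2}$.
- **(F3)** For $\delta\le1$, the group $O(n)$ has operator-norm $\delta$-nets of sizes at most $(3/\delta)^{n^2}$ and $2(3\pi/\delta)^{n(n-1)/2}$.

Both sizes in (F3) are volume bounds. For the second, cover the skew-symmetric matrices of norm at most $\pi$. The exponential is $1$-Lipschitz on this set and maps it onto $SO(n)$.

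### B.1 Three Kronecker Terms

Let $n\ge5$ and $m=n(n-1)/2$. For $l=1,2,3$, let $Z_l=(\Gamma_l+\Gamma_l^\top)/\sqrt2$, where the $\Gamma_l$ are independent standard Gaussian $n\times n$ matrices. Define a seminorm on $\mathbb R^3$ by
$$
N_U(\theta)=\operatorname*{avg}_{i<i'}\Big|\sum_l\theta_l(U^\top Z_lU)_{ii'}\Big|.
$$

**Lemma B.1.** *There is a universal $\delta>0$ such that, with positive probability, $\|Z_l\|\le5\sqrt n$ for each $l$, and*
$$
N_U(\theta)+N_U(\theta')\ge\delta
$$
*for all $U\in O(n)$ and all orthonormal pairs $\theta,\theta'$.*

*Proof.* By (F2), the norm bounds hold with probability greater than $3/4$.

Fix $U,\theta,\theta'$. The $2m$ entries in the two averages are independent standard Gaussians. Bounding their density on an $\ell_1$ ball gives
$$
\Pr\big[N_U(\theta)+N_U(\theta')\le t\big]\le\frac{(2tm)^{2m}}{(2m)!\,(2\pi)^m}\le(2t)^{2m}.
$$

On the norm event, $\|\sum_l\theta_lZ_l\|_F/\sqrt{2m}\le10\|\theta\|$. Moving each of $U,\theta,\theta'$ by at most $\delta$ therefore changes the sum by at most $60\delta$.

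Take $\delta$-nets of $O(n)$ and $O(3)$, and use $t=61\delta$. Since $m+3\le3m/2$, the probability of failure somewhere on the nets is at most
$$
4(3\pi/\delta)^{m+3}(122\delta)^{2m}\le4\big[(3\pi)^{3/2}\,122^2\,\delta^{1/2}\big]^m.
$$
This is below $1/2$ for a small universal $\delta$. ∎

Fix such matrices, and set
$$
A_l=I+\frac{Z_l}{5\sqrt n},\qquad H=\sum_{l=1}^3A_l\otimes A_l.
$$
Then $0\preceq A_l\preceq2I$, so $\operatorname{tr}H\le12n^2$.

Fix $U,V$ and put $\phi_{jj'}=\big((V^\top Z_lV)_{jj'}\big)_{l\le3}$. Keeping only entries with $i<i'$ and $j<j'$ gives
$$
\|H_{U,V}\|_{1,1}\ge\frac{m^2}{25n}\operatorname*{avg}_{j<j'}N_U(\phi_{jj'}).
$$

Let $\theta_0$ minimize $N_U$ on the unit sphere. Write a unit vector as $\phi=x\theta_0+y\theta$, where $\theta\perp\theta_0$ is a unit vector and $y\ge0$. Minimality and the triangle inequality give $yN_U(\theta_0)\le N_U(\phi)$ and $yN_U(\theta)\le2N_U(\phi)$. By Lemma B.1 and homogeneity, every $\phi\in\mathbb R^3$ satisfies
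$$
N_U(\phi)\ge\frac\delta3\operatorname{dist}(\phi,\mathbb R\theta_0).
$$

Let $\theta_1,\theta_2$ be an orthonormal basis of $\theta_0^\perp$. Applying Lemma B.1 to $V$ gives
$$
\operatorname*{avg}_{j<j'}\operatorname{dist}(\phi_{jj'},\mathbb R\theta_0)\ge\frac{N_V(\theta_1)+N_V(\theta_2)}{\sqrt2}\ge\frac\delta{\sqrt2}.
$$
Consequently $\|H_{U,V}\|_{1,1}\ge c_0n\operatorname{tr}H$ for a universal $c_0>0$. For $n<5$, take $H=I$ and decrease $c_0$.

This proves the theorem for $3\le r\le r_0$, for any fixed universal $r_0$.

### B.2 Many Kronecker Terms

We need two lower-tail estimates. In both, $(T_t)$ is a finite family of linear maps between Euclidean spaces.

**Lemma B.2.** *Suppose $\operatorname{avg}_t\|T_t\|_F\ge\mu$, and $\operatorname{avg}_t\|T_tx\|^2\le\ell^2\|x\|^2$ for all $x$. For independent standard Gaussian vectors $x_1,\dots,x_m$,*
$$
\Pr\Big[\operatorname*{avg}_{i,t}\|T_tx_i\|<\mu/2\Big]\le\exp\Big(-\frac{m\mu^2}{25\ell^2}\Big).
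$$

*Proof.* If $T$ has singular values $s_j$, then in its right singular basis $\|Tx\|\,\|T\|_F\ge\sum_js_j^2|x_j|$. Hence $\mathbb E\|Tx\|\ge\sqrt{2/\pi}\,\|T\|_F$.

The average in the statement is $(\ell/\sqrt m)$-Lipschitz in $(x_1,\dots,x_m)$. Apply (F1), using $(\sqrt{2/\pi}-\frac12)^2/2>1/25$. ∎

**Lemma B.3.** *Let the $T_t$ act on $k\times k$ matrices. Suppose $\operatorname{avg}_t\|T_t\|_F\ge\alpha k$, and $\operatorname{avg}_t\|T_tM\|^2\le\|M\|_F^2$ for all $M$. Let $x_1,\dots,x_n$ be independent standard Gaussian $k\times p$ matrices. Then*
$$
\Pr\Big[\Big\|\sum_ix_i^\top x_i\Big\|\le9nk\ \text{ and }\ \operatorname*{avg}_{i,i',t}\|T_t(x_ix_{i'}^\top)\|<\frac{\alpha k\sqrt p}{18}\Big]\le2e^{-\alpha^2nkp/5400}.
$$

*Proof.* Split $[n]$ into sets $J,J'$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $T'_tx'$ denote the linear map $x\mapsto T_t(xx'^\top)$, measured in Frobenius norm.

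For independent standard Gaussian $x,x'$, the entries of $xx'^\top$ are uncorrelated and have variance $p$. Hence $\|T'_t\|_F^2=p\|T_t\|_F^2$. Also, for fixed $x'$,
$$
\operatorname*{avg}_t\|T'_tx'\|_F^2\le\mathbb E_x\|xx'^\top\|_F^2=k\|x'\|_F^2.
$$
By Lemma B.2, except with probability $e^{-\alpha^2nkp/50}$,
$$
\operatorname*{avg}_{i'\in J',\,t}\|T'_tx_{i'}\|_F\ge\alpha k\sqrt p/2.
$$

Condition on values of $(x_{i'})_{i'\in J'}$ that satisfy this and $\|\sum_{i'\in J'}x_{i'}^\top x_{i'}\|\le9nk$. The latter is implied by the norm event in the statement. For every $x$,
$$
\operatorname*{avg}_{i'\in J',\,t}\|T_t(xx_{i'}^\top)\|^2\le\operatorname*{avg}_{i'\in J'}\|xx_{i'}^\top\|_F^2\le18k\|x\|_F^2.
$$
Apply Lemma B.2 to $(x_i)_{i\in J}$, using $|J|\ge n/3$. Except with probability $e^{-\alpha^2nkp/5400}$, the average over $J\times J'$ is at least $\alpha k\sqrt p/4$. Finally, $|J||J'|\ge2n^2/9$. ∎

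**Construction.** We will choose universal constants $1\le C_1\le C_2$, in that order. Put
$$
k=\lfloor\sqrt r\rfloor,\qquad q=\lceil C_1n/k\rceil,\qquad p=\lceil C_2n/k\rceil.
$$
Since $k\le n$, we have $C_1n\le kq\le2C_1n$ and $C_2n\le kp\le2C_2n$. By Appendix B.1, we may assume $k^2\ge\max\{2C_2,25\}$. Then $q\le p\le nk$.

Draw independent standard Gaussian matrices $x_i\in\mathbb R^{k\times p}$ and $y_j\in\mathbb R^{k\times q}$, for $i,j\in[n]$. Define
$$
H_{(i,j),(i',j')}=\langle x_i^\top y_j,\ x_{i'}^\top y_{j'}\rangle=\langle x_ix_{i'}^\top,\ y_jy_{j'}^\top\rangle.
$$
The first expression shows that $H$ is PSD. The second shows that its Kronecker rank is at most $k^2\le r$.

The matrix $H_{U,V}$ is given by the same formula with $x_i^U=\sum_lU_{li}x_l$ and $y_j^V=\sum_lV_{lj}y_l$. For fixed $U,V$, these have the original distribution.

Let $\mathcal Y$ be the $n\times kq$ matrix with rows $\operatorname{vec}(y_j)$. Let $\mathcal G$ be the event that
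$$
\Big\|\sum_ix_i^\top x_i\Big\|\le9nk,\quad\Big\|\sum_jy_j^\top y_j\Big\|\le9nk,\quad\|\mathcal Y\|^2\le9kq,\quad\operatorname{tr}H\le4n^2kpq.
$$
By (F2) and Markov's inequality, $\Pr[\mathcal G]\ge\frac34-3e^{-n/2}\ge\frac12$. Each of the four conditions is invariant under the rotations, so none enters the union bounds below.

**Step 1: the right factors stay dense for every $V$.** Put
$$
\rho(V)=\operatorname*{avg}_{j,j'}\big\|y_j^V(y_{j'}^V)^\top\big\|_F.
$$
Apply Lemma B.3 to the $y_j^V$, with the identity map and $\alpha=1$. For fixed $V$, the probability that $\mathcal G$ holds and $\rho(V)<k\sqrt q/18$ is at most $2e^{-C_1n^2/5400}$.

On $\mathcal G$,
$$
\sum_{j,j'}\|y_jy_{j'}^\top\|_F^2=\Big\|\sum_jy_j^\top y_j\Big\|_F^2\le q(9nk)^2.
$$
Hence $|\rho(V)-\rho(V')|\le18k\sqrt q\,\|V-V'\|$.

Take a $(1/648)$-net of $O(n)$, and choose $C_1$ so that $2\cdot1944^{n^2}e^{-C_1n^2/5400}\le1/8$ for all $n$. On $\mathcal G$, outside an event of probability $1/8$,
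$$
\rho(V)\ge k\sqrt q/36\qquad\text{for all }V.\tag{4}
$$

**Step 2: the Hessian stays dense for every $U,V$.** Condition on $(y_j)$ satisfying (4) and $\|\mathcal Y\|^2\le9kq$. Put $b=18C_1\sqrt q$. For every $k\times k$ matrix $M$,
$$
\sum_{j,j'}\langle M,y_jy_{j'}^\top\rangle^2=\|\mathcal Y(M\otimes I_q)\mathcal Y^\top\|_F^2\le\|\mathcal Y\|^4q\|M\|_F^2\le n^2b^2\|M\|_F^2.\tag{5}
$$
The same holds with $y_j^V$ in place of $y_j$. By (4) and (5), the maps
$$
T_{jj'}(M)=\langle M,\ y_j^V(y_{j'}^V)^\top\rangle/b
$$
satisfy the hypotheses of Lemma B.3 with $\alpha=1/(648C_1)$. So, for fixed $U,V$, the probability that $\mathcal G$ holds and
$$
n^{-4}\|H_{U,V}\|_{1,1}<\alpha bk\sqrt p/18
$$
is at most $2e^{-\alpha^2C_2n^2/5400}$.

On $\mathcal G$, summing (5) over $M=x_ix_{i'}^\top$ gives $\|H\|_F\le9n^2bk\sqrt p$. Moving both $U$ and $V$ by at most $\delta$ therefore changes $n^{-4}\|H_{U,V}\|_{1,1}$ by at most
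$$
4\delta\|H\|_F/n^2\le36\,\delta\,bk\sqrt p.
$$

Take $\delta=\alpha/1296$, which does not depend on $C_2$. Choose $C_2$ so that $2(3/\delta)^{2n^2}e^{-\alpha^2C_2n^2/5400}\le1/8$ for all $n$. With probability at least $\frac12-\frac18-\frac18$, the event $\mathcal G$ holds and every pair $U,V$ satisfies
$$
n^{-4}\|H_{U,V}\|_{1,1}\ge\frac{\alpha bk\sqrt p}{36}=\frac{k\sqrt{pq}}{1296}.
$$
For such an $H$,
$$
\frac{\|H_{U,V}\|_{1,1}}{\operatorname{tr}H}\ge\frac{n^2}{5184\sqrt{pq}}\ge\frac{nk}{10368\sqrt{C_1C_2}}.
$$
Since $k\ge\sqrt r/2$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2.3

We start with a decomposition due to Beigi (2013), and include its proof. The map $\Psi$ is that of Algorithm 1.

**Lemma C.1.** *Let $H$ be PSD with trace one and Kronecker rank at most $r$. Then $\Psi$ has rank at most $r$ and largest singular value $\sigma_1=1$. We may take $X_1=L^{1/2}$ and $Y_1=R^{1/2}$, and*
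$$
H=\sum_k\sigma_k\,(X_kL^{1/2})\otimes(R^{1/2}Y_k).
$$

*Proof.* The rank bound is inherited from $\Phi$. By Cauchy–Schwarz,
$$
\langle X,\Psi(Y)\rangle=\mathbb E\langle XL^{-1/2}G,\ GR^{-1/2}Y\rangle\le\|X\|_F\|Y\|_F.
$$
Almost surely, the columns of $G$ lie in the range of $L$ and its rows lie in the range of $R$. Hence $\Psi(R^{1/2})=L^{1/2}$. Both matrices have unit Frobenius norm, so they form a top singular pair.

The same range inclusions give
$$
\Phi(Y)=\Psi(R^{1/2}Y)L^{1/2}=\sum_k\sigma_k\langle R^{1/2}Y_k,Y\rangle X_kL^{1/2},
$$
which is the stated formula for $H$. ∎

**Proof of (a).** Work in the eigenbases, so that $L=\operatorname{diag}(\lambda_i)$ and $R=\operatorname{diag}(\rho_j)$. By Lemma C.1,
$$
H_{(i,j),(i',j')}=\sqrt{\lambda_{i'}\rho_j}\,\sum_k\sigma_k(X_k)_{ii'}(Y_k)_{jj'}.
$$
Cauchy–Schwarz over all four indices gives $\|H\|_{1,1}\le n(\sum_k\sigma_k^2)^{1/2}\le n\sqrt r$.

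For the second bound, put
$$
\bar L=L+I/n,\qquad\bar R=R+I/n,\qquad P=(\bar L^{-1}\otimes I)\,H\,(I\otimes\bar R^{-1}).
$$
The weights $(\lambda_i+\frac1n)(\rho_{j'}+\frac1n)$ sum to $4n^2$ over the four indices. Weighted Cauchy–Schwarz therefore gives $\|H\|_{1,1}^2\le4n^2\langle H,P\rangle$.

For unit vectors $u,u',v,v'$,
$$
|(u\otimes v)^\top P(u'\otimes v')|=\big|\mathbb E\,(u^\top\bar L^{-1}Gv)(u'^\top G\bar R^{-1}v')\big|\le\|L\bar L^{-2}\|^{1/2}\|R\bar R^{-2}\|^{1/2}\le\frac n4,
$$
because $\lambda/(\lambda+1/n)^2\le n/4$ for $\lambda\ge0$. Evaluating $\langle H,P\rangle$ in the comparison basis bounds it by $\frac n4\|H_{U',V'}\|_{1,1}$. ∎

**Proof of (b).** Let $\theta=1/(2n)$, and let $Z$ be an $n\times n$ partial isometry of rank $k$. Define
$$
H(Z)=\theta\operatorname{vec}(Z)\operatorname{vec}(Z)^\top+\frac{(L-\theta ZZ^\top)\otimes(R-\theta Z^\top Z)}{1-\theta k}.
$$
Both terms are PSD, and the marginals of their sum are $L$ and $R$. The map $Y\mapsto ZYZ^\top$ has rank $k^2$, so $H(Z)$ has Kronecker rank at most $k^2+1$. The first term alone gives
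$$
\kappa(H(Z)_{U,V})\ge\theta\,\|U^\top ZV\|_{1,1}^2.
$$

Let $J_k$ be diagonal with $k$ ones followed by zeros. Take $Z=O_1J_kO_2^\top$, where $O_1,O_2$ are Haar orthogonal and independent of each other and of $(U,V)$. Each entry of $U^\top ZV$ is distributed as $\sum_{l\le k}\xi_l\xi'_l$ for independent uniform unit vectors $\xi,\xi'$.

Write $\xi=g/\|g\|$ and $\xi'=g'/\|g'\|$ with $g,g'$ standard Gaussian. Since $\mathbb E\|g\|\le\sqrt n$,
$$
\mathbb E\Big|\sum_{l\le k}\xi_l\xi'_l\Big|\ge\frac1n\,\mathbb E\Big|\sum_{l\le k}g_lg'_l\Big|\ge\frac{2\sqrt k}{\pi n}.
$$
By Jensen's inequality, $\mathbb E\,\theta\|U^\top ZV\|_{1,1}^2\ge2nk/\pi^2\ge nk/5$.

Choose $k=\lfloor\sqrt{r-1}\rfloor\ge\sqrt r/2$, and fix a $Z$ that attains at least the average. ∎

**Proof of (c).** Let $k=\lfloor\sqrt n\rfloor$. By the preceding calculation, some $U,V$ satisfy
$$
\theta\|U^\top J_kV\|_{1,1}^2\ge nk/5\ge n^{3/2}/10.
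$$
Take $H=H(J_k)$ with $L=U\Lambda U^\top$ and $R=V\Lambda V^\top$. Here $\Lambda$ is diagonal, with trace one and distinct entries close to $1/n$. The eigenbases are $U,V$ up to signs and order, neither of which affects $\kappa$.

At $\Lambda=I/n$, the second term of $H(J_k)$ is diagonal, so $\|H\|_{1,1}\le\theta k^2+1\le3/2$. By continuity, $\|H\|_{1,1}\le2$ when $\Lambda$ is close enough to $I/n$. ∎

## Appendix D. Proof of Theorem 3.1

Let $\operatorname{tr}H=1$. Lemma C.1 gives $1\le\nu\le r$. The sums in Algorithm 1 do not depend on the basis chosen within a singular subspace. We may therefore take $X_1=L^{1/2}$ and $Y_1=R^{1/2}$. Put
$$
S_L=\sum_{k\ge2}\sigma_kX_kX_k^\top,\qquad S_R=\sum_{k\ge2}\sigma_kY_k^\top Y_k.
$$

Each term in Lemma C.1 factors as
$$
(X_kL^{1/2})\otimes(R^{1/2}Y_k)=(X_k\otimes R^{1/2})(L^{1/2}\otimes Y_k).
$$
For any matrices $P,Q$ and any vector $z$, we have $z^\top PQz\le\frac12z^\top(PP^\top+Q^\top Q)z$. Apply this to the terms with $k\ge2$. The first term equals $L\otimes R$, so
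$$
H\preceq L\otimes R+\tfrac12\big(S_L\otimes R+L\otimes S_R\big).
$$
Since $\nu\ge1$ and $S_L\otimes S_R\succeq0$, it follows that
$$
H\preceq\frac{\nu+1}2\Big(L+\frac{S_L}{\nu+1}\Big)\otimes\Big(R+\frac{S_R}{\nu+1}\Big)=\frac{\nu^2}{2(\nu+1)}\,A\otimes B.\tag{6}
$$

The right side is diagonal in the returned basis, and $\operatorname{tr}A=\operatorname{tr}B=2$. Hence
$$
\kappa(H_{U,V})\le\frac{2\nu^2}{\nu+1}\le2\nu-1.
$$
The $(1,1)$-norm bound follows from (1) with $d=n^2$. If $r=1$, then $S_L=S_R=0$ and $H=L\otimes R$, which gives the last claim. ∎

## Appendix E. Proof of Theorem 3.2

**Upper bound.** Split $z=(z_1,\dots,z_K)$ into blocks. The triangle inequality for the seminorm defined by $\widetilde H$, followed by Cauchy–Schwarz, gives
$$
z^\top\widetilde Hz\le K\sum_{b=1}^Kz_b^\top\widetilde H_{bb}z_b.
$$
Maximize over sign vectors and apply Theorem 3.1 to each block.

**Lower bound.** Let $H_0$ be the matrix of Theorem 2.2 if $r\ge3$, and let $H_0=I$ otherwise. After any bilateral rotation, the Euclidean norms of the rows of $H_0$ sum to at least $c_1\sqrt r\operatorname{tr}H_0$, where $c_1=\min\{c,1/\sqrt2\}$. For $r\ge3$, this holds because each row has $n^2$ entries. For $H_0=I$, the sum equals the trace.

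Let all $K^2$ blocks of $H$ equal $H_0$. Then $H$ is PSD and $\operatorname{tr}H=K\operatorname{tr}H_0$.

Write $H_0$ as the Gram matrix of vectors $h_a$. Rotating block $b$ replaces these by orthogonal combinations $h_a^b$, which satisfy $\sum_ah_a^b(h_a^b)^\top=\sum_ah_ah_a^\top$. The matrix $\widetilde H$ is the Gram matrix of all the $h_a^b$.

Let $\xi$ be a centered Gaussian vector with covariance $\sum_ah_ah_a^\top$, so that $\mathbb E\|\xi\|\le\sqrt{\operatorname{tr}H_0}$. The standard deviation of $\langle\xi,h_a^b\rangle$ is the Euclidean norm of row $a$ of $\widetilde H_{bb}$. By (2),
$$
\sqrt{\kappa(\widetilde H)\operatorname{tr}H_0}\ \ge\ \mathbb E\sum_{a,b}|\langle\xi,h_a^b\rangle|\ \ge\ \sqrt{2/\pi}\;Kc_1\sqrt r\operatorname{tr}H_0.
$$
Squaring gives $\kappa(\widetilde H)\ge\frac2\pi c_1^2\,Kr\operatorname{tr}H$. ∎
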